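\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{tikz}
\usepackage{fullpage}

\newtheorem{assumption}{Assumption}
\newtheorem{observation}{Observation}

\begin{document}
\title{Nash Equilibria of Attack and Defense Games on Networks from a Single Graph Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Attack and Defense Equilibria from a Single Graph Search}
\institute{}
\maketitle

\begin{abstract}
Ka\'zmierowski and Dziubi\'nski showed that a Nash equilibrium of the attack and defense game on a connected network with $n$ defenders and quadratic costs can be computed in $O(n^4)$ time. We give a short, self-contained proof, which also lowers the bound to $O(n^2)$ arithmetic operations and one square root. As in their work, general convex costs are covered provided that marginal costs can be evaluated and one equation in one unknown can be solved.
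\end{abstract}

\section{Introduction}

A smuggler who carries a shipment across several borders risks inspection at each of them. Every country on the route pays for its own inspections and cares only about shipments aimed at itself, yet it also shields the countries behind it. The smuggler's choice of route and the countries' choices of effort therefore depend on each other throughout the network.

Bloch, Chatterjee, and Dutta~\cite{BCD} model this situation as a game in which an attacker picks a target and a path to it, while each of $n$ defenders picks a costly probability of interception. They show that a Nash equilibrium (NE) exists and describe it by equations that presuppose knowledge of which nodes are attacked. Ka\'zmierowski and Dziubi\'nski~\cite{KD} showed that a NE can be computed in polynomial time: in $O(n^4)$ time for quadratic costs, and for general costs whenever a certain equation in one unknown can be solved efficiently. Their proof starts from the existence, uniqueness, and structure results of~\cite{BCD}. It eliminates nodes that are never attacked, relates the equilibria of the original and the reduced games, builds a tree for each candidate set of targets, and lifts the solution back to the original network. We know of no other proof of their theorem.

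\paragraph{Our Contribution}
We prove the theorem of~\cite{KD} by writing down a strategy profile in the original network and checking that it is a NE. One graph search assigns to every node a \emph{height}, the largest target value met on the way to it when the route is chosen to keep that value small. The heights turn any guess $u$ of the attacker's payoff into explicit investments and attack probabilities. A telescoping product shows that no path pays more than $u$, and the intermediate value theorem gives a $u$ for which the probabilities sum to one.

The proof invokes no result of~\cite{BCD} or~\cite{KD}. It needs neither network reduction nor uniqueness, and existence of a NE comes out as a consequence. It also allows targets of equal value. For quadratic costs and a network with edge set $E$, the algorithm takes $O(|E|+n\log n)=O(n^2)$ steps, with real arithmetic and one square root at unit cost. For general costs it needs the marginal costs and the solution of one equation of the same form as in~\cite{KD}. The precise statement is Theorem~\ref{th:main}.

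\paragraph{Related Work}
The game belongs to the field of network interdiction, surveyed in~\cite{SS}. Efficient algorithms are known for some neighbouring models, such as the zero-sum inspection game of Washburn and Wood~\cite{WW} and a subclass of the interdependent defense games of Chan, Ceyko, and Ortiz~\cite{CCO}.

Several of our ingredients come from the two closest papers. The formulas~\eqref{eq:profile} are the first-order conditions of~\cite{BCD}, recalled in~\cite[Section~3.2]{KD}, rewritten in terms of heights. The telescoping of probabilities along equilibrium paths appears in~\cite[Section~3.3]{KD}. The idea of locating the attacker's payoff between two consecutive target values is used in~\cite[Section~4.4]{KD}, following the treatment of lines in~\cite{BCD}.

The graph search is classical as well. It is the variant of Dijkstra's algorithm~\cite{Dij} for bottleneck paths~\cite{Pol}, and its node-weighted form is known in terrain analysis as Priority-Flood~\cite{BLM}. What we add is the observation that its tree serves for all values of $u$ at once, and that the heights extend the telescoping identity to an inequality valid on \emph{every} path. This inequality replaces the structural theory of equilibria.

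\section{The Model}

The network is a connected undirected graph $G=\langle V,E\rangle$ with $V=\{0\}\cup[n]$, where $[n]=\{1,\ldots,n\}$ and $n\ge1$. Node $0$ is the \emph{attacker} and the other nodes are \emph{defenders}. A successful attack on $j\in[n]$ brings the attacker $b_j>0$ and costs the defender $d_j>0$. We number the defenders so that $b_1\le\cdots\le b_n$, and we put $b_0=0$.

Defender $j$ selects a probability $x_j\in[0,1]$ of intercepting any attack that reaches him, and pays $c_j(x_j)$ for it. We write $x=(x_j)_{j\in[n]}$. The following is assumed throughout.

\begin{assumption}\label{ass:cost}
Each $c_j$ is convex and differentiable on $[0,1]$, with $c_j'(0)=0$ and $c_j'(1)\ge d_j$.
\end{assumption}

In particular, $c_j'$ is nonnegative and, being the derivative of a differentiable convex function, continuous. The costs are \emph{quadratic} if $c_j(y)=y^2/2$ for all $j$. In~\cite{KD} the costs are also required to be strictly convex and the values $b_j$ to be distinct. We use neither requirement.

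The attacker, moving simultaneously with the defenders, selects a probability distribution $\pi$ on the set $P(G)$ of simple paths from $0$ to a defender. An attack along $p=(v_0,v_1,\ldots,v_r)$, where $v_0=0$, has target $t(p)=v_r$. The probabilities that it reaches the target and that it succeeds are, respectively,
\begin{equation*}
\alpha(p,x)=\prod_{s=1}^{r-1}(1-x_{v_s})
\qquad\text{and}\qquad
\beta(p,x)=\prod_{s=1}^{r}(1-x_{v_s}).
\end{equation*}
Path $p$ pays the attacker $U(p,x)=\beta(p,x)\,b_{t(p)}$, and she maximizes the expectation of this amount under $\pi$. Defender $j$ maximizes
\begin{equation}\label{eq:defender}
V_j(\pi,x)=-(1-x_j)\,d_j\sum_{p:\,t(p)=j}\pi(p)\,\alpha(p,x)\;-\;c_j(x_j).
\end{equation}
A profile $(\pi,x)$ is a NE if no player gains by a unilateral change of strategy.

The graph is given by adjacency lists. An arithmetic operation, a comparison, or a square root counts as one step. This convention is implicit in~\cite{KD}, where a quadratic equation is also solved exactly.

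\section{Properties of the Nash Equilibria}

The only property of equilibria that we need is the usual sufficient condition.

\begin{lemma}\label{lem:test}
A profile $(\pi,x)$ is a NE if, for some number $u$,
\begin{enumerate}
\item[(a)] $U(p,x)\le u$ for all $p\in P(G)$, with equality whenever $\pi(p)>0$, and
\item[(b)] $c_j'(x_j)=d_j\sum_{p:\,t(p)=j}\pi(p)\,\alpha(p,x)$ for all $j\in[n]$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (a), the attacker receives $u$ and cannot receive more. The sum in~\eqref{eq:defender} does not depend on $x_j$, so $V_j$ is concave in $x_j$. By (b), its derivative vanishes at the chosen investment, which is therefore optimal. \qed
\end{proof}

We first dispose of a boundary case. Call the game \emph{degenerate} if node $0$ has exactly one neighbour $j$, and this neighbour satisfies $c_j'(1)=d_j$.

\begin{observation}\label{obs:degenerate}
In a degenerate game, the profile in which the attacker chooses the path $(0,j)$, defender $j$ invests $1$, and all other defenders invest $0$ is a NE.
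\end{observation}

Indeed, every path contains $j$, so (a) holds with $u=0$. Condition (b) reads $c_j'(1)=d_j$ for $j$, and $c_i'(0)=0$ for $i\ne j$.

\section{Computation of Mixed Strategy NE}

We construct a tree, use it to define a profile depending on one parameter $u$, and then determine $u$.

\subsection{Computation of the Attack Tree}

Algorithm~\ref{alg:tree} gives every node $j$ a \emph{height} $h_j$ and every defender $j$ a \emph{parent} $k(j)$.

\begin{algorithm}[H]
\hspace*{\algorithmicindent}\textbf{Input:} graph $G$ and values $(b_j)_{j\in[n]}$\\
\hspace*{\algorithmicindent}\textbf{Output:} heights $(h_j)_{j\in V}$ and parents $(k(j))_{j\in[n]}$
\begin{algorithmic}[1]
\STATE $h_0=0$, $Q=\{0\}$
\WHILE{$Q\ne\emptyset$}
  \STATE remove from $Q$ a node $i$ of least height
  \FOR{each neighbour $j$ of $i$ that has no height yet}
    \STATE set $k(j)=i$ and $h_j=\max(b_j,h_i)$, and insert $j$ into $Q$
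  \ENDFOR
\ENDWHILE
\end{algorithmic}
\caption{Computing the heights and the attack tree}
\label{alg:tree}
\end{algorithm}

\begin{lemma}\label{lem:tree}
Algorithm~\ref{alg:tree} takes $O(|E|+n\log n)$ steps. The edges $\{k(j),j\}$ form a spanning tree of $G$ rooted at $0$, and for every $j\in[n]$,
\begin{equation}\label{eq:heights}
h_j=\max(b_j,h_{k(j)}),\qquad h_{k(j)}\le h_i\ \text{ for every neighbour $i$ of $j$.}
\end{equation}
\end{lemma}

\begin{proof}
Since $G$ is connected, every defender enters $Q$ exactly once, later than his parent. This gives the spanning tree, and the equality in~\eqref{eq:heights} holds by construction. An inserted node is at least as high as the node just removed, so nodes leave $Q$ in nondecreasing order of height. As $k(j)$ is the first neighbour of $j$ to leave $Q$, the inequality follows. Each edge is inspected twice, and with $Q$ stored as a binary heap each insertion or removal takes $O(\log n)$ steps. \qed
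\end{proof}

We call this tree the \emph{attack tree} and denote its path from $0$ to $j$ by $p^j$. By~\eqref{eq:heights}, $h_j$ is the largest value on $p^j$. In particular, every height is one of $b_0,\ldots,b_n$.

\subsection{Calculating the Strategies}

Given $u>0$, raise all heights below $u$ to $u$: let $w_j=\max(u,h_j)$ for $j\in V$. Then $w_0=u$, and taking the maximum with $u$ in~\eqref{eq:heights} gives, for $j\in[n]$,
\begin{equation}\label{eq:levels}
w_j=\max(b_j,w_{k(j)}),\qquad w_{k(j)}\le w_i\ \text{ for every neighbour $i$ of $j$.}
\end{equation}
Define
\begin{equation}\label{eq:profile}
x_j=1-\frac{w_{k(j)}}{w_j},\qquad
q_j=\frac{w_{k(j)}}{u}\cdot\frac{c_j'(x_j)}{d_j},\qquad
F(u)=\sum_{j\in[n]}q_j .
\end{equation}
We have $x_j\in[0,1)$ and $q_j\ge0$, and all these quantities are continuous in $u>0$. The next lemma is the core of the proof.

\begin{lemma}\label{lem:NE}
If $F(u)=1$, then the investments $x$ and the distribution $\pi$ with $\pi(p^j)=q_j$ for $j\in[n]$ form a NE.
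\end{lemma}

\begin{proof}
We check the conditions of Lemma~\ref{lem:test}. For any path $p=(v_0,\ldots,v_r)$ from $0$ to a defender $j$, the inequality in~\eqref{eq:levels} gives
\begin{equation}\label{eq:telescope}
\beta(p,x)=\prod_{s=1}^{r}\frac{w_{k(v_s)}}{w_{v_s}}
\le\prod_{s=1}^{r}\frac{w_{v_{s-1}}}{w_{v_s}}=\frac{u}{w_j},
\end{equation}
with equality if $p=p^j$. Since $b_j\le w_j$, no path pays more than $u$. If $q_j>0$, then $x_j>0$ because $c_j'(0)=0$. Hence $w_j>w_{k(j)}$, so $w_j=b_j$ by~\eqref{eq:levels}, and $p^j$ pays exactly $u$. This proves (a).

By the equality case of~\eqref{eq:telescope}, $\alpha(p^j,x)=\beta(p^j,x)/(1-x_j)=u/w_{k(j)}$ for every $j\in[n]$. Thus $d_j\,q_j\,\alpha(p^j,x)=c_j'(x_j)$, which is (b). \qed
\end{proof}

\subsection{Finding the Payoff of the Attacker}\label{sec:payoff}

It remains to solve $F(u)=1$. One evaluation of $F$ takes $O(n)$ steps, including $n$ evaluations of marginal costs.

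\begin{lemma}\label{lem:root}
If the game is not degenerate, then $O(\log n)$ evaluations of $F$ suffice to find $\ell\in[n]$ such that $F(u)=1$ for some $u\in(b_{\ell-1},b_\ell]$.
\end{lemma}

\begin{proof}
For $u=b_n$ all $w_j$ are equal, so $F(b_n)=0$. Every neighbour $j$ of $0$ has $k(j)=0$, so as $u\to0$,
\begin{equation*}
q_j=\frac{c_j'(1-u/b_j)}{d_j}\longrightarrow\frac{c_j'(1)}{d_j}\ge1 .
\end{equation*}
Since the game is not degenerate, either there are at least two such neighbours or the inequality is strict. Hence $F(u)>1$ for all sufficiently small $u>0$.

Call an index $i$ \emph{low} if $i=0$ or $F(b_i)>1$. Then $0$ is low and $n$ is not. Bisect the range of indices, keeping the left end low and the right end not low, until the ends are consecutive indices $\ell-1$ and $\ell$. Then $b_{\ell-1}<b_\ell$, and the intermediate value theorem gives the required $u$. \qed
\end{proof}

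On the interval $(b_{\ell-1},b_\ell]$, the function $F$ is given by a single formula. Put
\begin{equation*}
D=\{j\ge\ell: h_{k(j)}<b_j\},\qquad D_0=\{j\in D: h_{k(j)}<b_\ell\},
\end{equation*}
and let $u$ lie in this interval. If $j\notin D$, then $b_j\le\max(u,h_{k(j)})=w_{k(j)}$, so $x_j=q_j=0$. If $j\in D$, then $w_j=b_j$. No height lies strictly between $b_{\ell-1}$ and $b_\ell$, so $w_{k(j)}=u$ for $j\in D_0$, while $w_{k(j)}=h_{k(j)}$ for $j\in D\setminus D_0$. The equation $F(u)=1$ therefore reads
\begin{equation}\label{eq:scalar}
\sum_{j\in D_0}\frac{c_j'(1-u/b_j)}{d_j}+\frac{C}{u}=1,
\qquad\text{where}\quad
C=\sum_{j\in D\setminus D_0}\frac{h_{k(j)}\,c_j'(1-h_{k(j)}/b_j)}{d_j}\ge0 .
\end{equation}

For quadratic costs, let $A=\sum_{j\in D_0}1/(b_jd_j)$ and $B=\sum_{j\in D_0}1/d_j$. Then~\eqref{eq:scalar} becomes $Au^2-(B-1)u-C=0$. Here $A>0$, because the first node on $p^n$ with value at least $b_\ell$ belongs to $D_0$. The product of the two roots is $-C/A\le0$, so the positive root provided by Lemma~\ref{lem:root} is the larger one:
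\begin{equation}\label{eq:root}
u=\frac{B-1+\sqrt{(B-1)^2+4AC}}{2A}.
\end{equation}

\begin{example}
Take the cycle in Figure~\ref{fig:cycle} with $b_j=j$, $d_j=1$, and quadratic costs. The heights are $h_1=h_2=h_3=3$, $h_4=4$, and $h_5=5$. Since $F(2)=43/30$ and $F(3)=13/20$, we get $\ell=3$, $D=\{3,4,5\}$, and $D_0=\{3,4\}$. Thus $A=7/12$, $B=2$, $C=6/5$, and $u=\frac67\bigl(1+\sqrt{19/5}\bigr)\approx2.528$. Nodes $3$, $4$, and $5$ are attacked with probabilities of about $0.157$, $0.368$, and $0.475$. The attack on $5$ takes the longer route, through the undefended nodes $1$ and $2$.
\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1.7cm,y=0.9cm,
  v/.style={circle,draw,minimum size=0.7cm,inner sep=0}]
\node[v] (n0) at (0,0) {0};
\node[v] (n3) at (1,1) {3};
\node[v] (n1) at (2,1) {1};
\node[v] (n2) at (3,1) {2};
\node[v] (n5) at (4,0) {5};
\node[v] (n4) at (2,-0.8) {4};
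\draw[thick] (n0)--(n3) (n3)--(n1) (n1)--(n2) (n2)--(n5) (n0)--(n4);
\draw[dashed] (n4)--(n5);
\end{tikzpicture}
\caption{A network and its attack tree (solid edges)}
\label{fig:cycle}
\end{figure}

\section{Computational Complexity}

Algorithm~\ref{alg:NE} collects the steps. It describes the attacker's strategy by the attack tree and the probabilities $q_j$.

\begin{algorithm}[H]
\hspace*{\algorithmicindent}\textbf{Input:} game $(G,(b_j)_{j\in[n]},(d_j)_{j\in[n]},(c_j)_{j\in[n]})$\\
\hspace*{\algorithmicindent}\textbf{Output:} a NE
\begin{algorithmic}[1]
\STATE if the game is degenerate, return the profile of Observation~\ref{obs:degenerate}
\STATE sort the defenders by value and run Algorithm~\ref{alg:tree}
\STATE find $\ell$ by bisection, as in Lemma~\ref{lem:root}
\STATE find a solution $u\in(b_{\ell-1},b_\ell]$ of~\eqref{eq:scalar}, using~\eqref{eq:root} if the costs are quadratic
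\RETURN the attack tree and the numbers $x_j$, $q_j$ given by~\eqref{eq:profile}
\end{algorithmic}
\caption{Computing a NE}
\label{alg:NE}
\end{algorithm}

\begin{theorem}\label{th:main}
For every attack and defense game on a connected network that satisfies Assumption~\ref{ass:cost}, Algorithm~\ref{alg:NE} returns a NE.
\begin{enumerate}
\item For quadratic costs it takes $O(|E|+n\log n)=O(n^2)$ steps, at most one of which is a square root.
\item For general costs it takes $O(|E|+n\log n)$ steps, $O(n\log n)$ evaluations of marginal costs, and at most one solution of~\eqref{eq:scalar}. It thus runs in polynomial time whenever these two tasks can be done in polynomial time.
\end{enumerate}
Listing the attack paths node by node takes $O(n^2)$ further steps.
\end{theorem}

\begin{proof}
Observation~\ref{obs:degenerate} covers degenerate games. In any other game, Section~\ref{sec:payoff} shows that the number $u$ sought in line~4 exists and satisfies $F(u)=1$, so the output is a NE by Lemma~\ref{lem:NE}.

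Line~2 takes $O(|E|+n\log n)$ steps by Lemma~\ref{lem:tree}. Line~3 takes $O(n\log n)$ steps and evaluations of marginal costs by Lemma~\ref{lem:root}. Lines~1 and~5, setting up~\eqref{eq:scalar}, and evaluating~\eqref{eq:root} each take $O(n)$ steps and evaluations. Finally, each of the at most $n$ attack paths is read off in $O(n)$ steps by following parents. \qed
\end{proof}

The proviso in part~2 is the one made in~\cite{KD}, whose algorithm also evaluates marginal costs. For $j\in D\setminus D_0$, the height $h_{k(j)}$ is the value of the last member of $D$ before $j$ on $p^j$. Hence~\eqref{eq:scalar} is Equation~(21) of~\cite{KD}, written for the tree obtained from ours by skipping the defenders outside $D$. For the strictly convex costs considered there, its left side is strictly decreasing in $u$, so its only positive solution is the one in $(b_{\ell-1},b_\ell]$.

\section{Conclusions}

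Under Assumption~\ref{ass:cost}, computing a NE of the attack and defense game on a connected network comes down to one bottleneck path search and one equation in one unknown. The attack tree depends only on the network and the attacker's values, so it can be found before anything is known about her payoff or the set of targets. Inequality~\eqref{eq:telescope} then rules out all her deviations at once. The argument constructs one equilibrium and does not describe all of them; for questions of uniqueness we refer to~\cite{BCD}.

\end{document}
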